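\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\uX}{\underline{X}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ut}{\underline{\theta}}

\begin{document}
\title{\bf Pivotal Estimators of the Selected Entropy:\\ A Finite Sample Convolution Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}: Let $X_1,\ldots,X_k$ be independent gamma random variables with unknown scale parameters and a common known shape parameter $\alpha$, and suppose that the population yielding the $r$-th smallest observation is selected. Without selection, the usual estimator of the Shannon entropy is pivotal, in the sense that its error has a known distribution. We ask whether this property can be recovered after selection, and at what cost. For every $k\ge2$, $r$ and $\alpha$, we construct a randomized pivotal estimator of the selected entropy. We then prove that every pivotal estimator is obtained from it by adding independent noise. The smallest attainable mean squared error is $(k-r+1)\psi'(a_r)+(k-r)\pi^2/6$, where $\psi'$ is the trigamma function, $a_1=\alpha$, and $a_r=\min\{\alpha,1\}$ for $r\geq2$. If the largest observation is selected and $\alpha\leq1$, selection can be undone: the data yield an exactly distributed fresh observation from the selected population, for any $k$. We characterize the continuous natural exponential families with this property. As a by-product we obtain unbiased estimators of the selected entropy for all ranks, which disproves a conjecture of Masihuddin and Misra (2022).

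\vspace{2mm}
\noindent{\it AMS 2010 SUBJECT CLASSIFICATIONS:} 62F07 $\cdot$ 62F10 $\cdot$ 62B15 $\cdot$ 62E10 $\cdot$ 94A17

\section{Introduction}
The entropy $-\int f\ln f$ of a probability density function (pdf) $f$, due to \citet{Sh}, is a standard measure of how unpredictable a population is. When several populations are compared, the same data are often used twice: first to pick the most or the least volatile population, and then to estimate its entropy. Such problems belong to the theory of estimation after selection, for which see \citet{PR}, \citet{CS}, \citet{SS}, \citet{VS} and \citet{V}. For two gamma populations, \citet{MM} studied naive estimators of the selected entropy and improved several of them by shrinkage. They also conjectured that the selected entropy has no unbiased estimator. We work in their model and allow any number of populations.

Write $Gamma(\alpha,\theta)$ for the distribution with pdf $x^{\alpha-1}e^{-x/\theta}/\{\Gamma(\alpha)\theta^\alpha\}$, $x>0$. Independent samples of size $n$ are drawn from $k\geq2$ populations $Gamma(\beta,\theta_j)$, where $\beta$ is known and $\ut=(\theta_1,\ldots,\theta_k)\in\Theta=(0,\infty)^k$ is unknown. The vector $\uX=(X_1,\ldots,X_k)$ of sample totals is complete and sufficient, and $X_j\sim Gamma(\alpha,\theta_j)$ with $\alpha=n\beta$. The entropy of the $j$-th population is $\ln\theta_j$ plus a known constant. Let $Z_1<\cdots<Z_k$ be the ordered totals (ties have probability zero and are ignored), and let $S_r$ be the index of the population that yields $Z_r$. We wish to estimate
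\begin{equation}
H_r(\ut)=\ln\theta_{S_r},\qquad 1\le r\le k .
\end{equation}
In the terminology of \citet{MM}, $S=S_k$ is the selected ``worse'' population and $M=S_1$ is the selected ``better'' one. We also write $H_S=H_k$ and $H_M=H_1$.

Estimators and statistics may depend on $\uX$ and on auxiliary random variables that are independent of $\uX$ and have a known distribution. By sufficiency, this covers all estimators based on the original samples. Two estimators are \emph{equivalent} if they have the same conditional distribution given $\uX=\ux$, for almost all $\ux$. An estimator $\delta$ of $H_r(\ut)$ is \emph{unbiased} if its error $\delta-H_r(\ut)$ has mean zero for all $\ut$. We call $\delta$ \emph{pivotal} if the distribution of its error does not depend on $\ut$.

For a population named in advance, $\ln X_j-c$ is a pivotal estimator of $\ln\theta_j$. Its bias, its risk under any loss function of the error, and the coverage of any interval of fixed width around it are therefore known constants. Selection destroys this property of the naive estimators $\ln Z_r-c$, whose risks vary with the ratios of the $\theta_j$. This suggests the following question.
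\begin{quote}
\emph{Does the selected entropy have a pivotal estimator? If it does, what are all such estimators, and how accurate can they be?}
\end{quote}

We answer it completely. Put
\begin{equation}\label{ar}
m=k-r+1,\qquad a=\min\{\alpha,1\},\qquad
a_r=\begin{cases}\alpha,& r=1,\\ a,& r\geq2.\end{cases}
\end{equation}
We show that the possible error distributions of pivotal estimators of $H_r(\ut)$ are exactly the distributions of
\begin{equation}\label{main}
\sum_{l=1}^{m}\ln G_l-\sum_{l=1}^{m-1}\ln E_l+V .
\end{equation}
Here $G_l\sim Gamma(a_r,1)$, the $E_l$ are standard exponential, $V$ is an arbitrary real random variable, and all are independent. Moreover, the error distribution determines the estimator up to equivalence. No equivariance, symmetry or moment condition is imposed.

Thus, for the worse population, selection costs nothing when $\alpha\le1$. When $\alpha\geq1$, the best pivotal estimator has exactly the accuracy of one exponential observation, however large the samples are. For $\alpha\ge1$ and $r\ge2$, each population ranked above the selected one adds an independent standard logistic variable to the error.

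To our knowledge this question has not been considered before. The closest earlier result concerns the case $\alpha=1$, $r=k$, in which \citet{SS} used the gap $Z_k-Z_{k-1}$ as an unbiased estimator of $\theta_S$. That $(Z_k-Z_{k-1})/\theta_S$ is then standard exponential is just the lack of memory property, and we claim no novelty for it. For two normal populations the selected mean has no unbiased estimator \citep{PR}, and hence no pivotal estimator with an integrable error.

Two more recent approaches give exact inference after selection; see \citet{NPW} for a review. Conditional inference \citep{FST,AKM} inverts a truncated distribution function. It gives exact tests and intervals, but does not give an estimator with a known error distribution. Data splitting and data thinning \citep{RY,NDGW,DNMGWB} do give such estimators, but they withhold information from the selection step and so change the selection rule. Here the natural selection rule is left as it is.

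Formula \eqref{main} has the form of the convolution theorem of \citet{H}. That theorem concerns smooth non-random estimands, and non-differentiable ones, such as the largest of several means, typically have no regular estimators \citep{HP}. Our estimand is random and jumps with the data, and our result holds for finite samples.

Section 2 treats the worse population and proves the uniqueness lemma on which the classification rests. Section 3 treats the better population and all intermediate ranks. In Section 4 we identify the exponential families in which selection can be undone. Section 5 gives a numerical illustration, and Section 6 contains final remarks.

\section{Pivotal Estimation of Entropy of the Worse Selected Population}
Let $\psi$ be the digamma function, and let $I(\cdot)$ denote an indicator. If $G\sim Gamma(b,1)$, then $\ln G$ has mean $\psi(b)$, variance $\psi'(b)$ and characteristic function $\Gamma(b+\ii t)/\Gamma(b)$, which has no zeros. Recall that $\psi'(1)=\pi^2/6$.

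We begin by extracting an untruncated gamma variable from a truncated one. For $0<c<x$, define the random variable
\begin{equation}\label{Y}
Y(x,c)=\begin{cases}
\left(\dfrac{B}{c}+\dfrac{1-B}{x}\right)^{-1}\ \text{ with } B\sim Beta(\alpha,1-\alpha), & \text{if }\alpha<1,\\[3mm]
c, & \text{if }\alpha=1,\\[1mm]
\max\{c,Bx\}\ \text{ with } B\sim Beta(\alpha-1,1), & \text{if }\alpha>1.
\end{cases}
\end{equation}
In every case $c\le Y(x,c)<x$. Also let
\[
J(\tau)=\int_0^\tau\frac{u^{\alpha-1}}{1-u}\,du,\qquad 0\le\tau<1 .
\]

\begin{lemma}\label{split}
\begin{itemize}
\item[(i)] Let $X$ have the $Gamma(\alpha,\theta)$ distribution conditioned on $X>c$, and let $Y=Y(X,c)$, with $B$ independent of $X$. Then $X-Y\sim Gamma(a,\theta)$, and $X-Y$ is independent of $Y$.
\item[(ii)] For fixed $0<c<x$, we have $\E\ln\{x-Y(x,c)\}-\psi(a)=\ln x-\psi(\alpha)-J(c/x)$.
\end{itemize}
\end{lemma}
\begin{proof}
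(i) Let $\alpha\geq1$. Given $X=x$, the distribution of $Y$ is $x^{1-\alpha}I(y<x)\nu(dy)$, where $\nu$ has mass $c^{\alpha-1}$ at $c$ and density $(\alpha-1)y^{\alpha-2}$ on $(c,\infty)$. Multiply by $x^{\alpha-1}e^{-x/\theta}dx$ and put $x=y+w$. The joint distribution of $(Y,X-Y)$ is then proportional to the product measure $e^{-y/\theta}\nu(dy)\,e^{-w/\theta}dw$ on $[c,\infty)\times(0,\infty)$.

Let $\alpha<1$. Solving $Y(x,c)=y$ for the value $b$ of $B$ gives
\[
b=\frac{c(x-y)}{y(x-c)},\qquad 1-b=\frac{x(y-c)}{y(x-c)},\qquad \left|\frac{db}{dy}\right|=\frac{cx}{y^2(x-c)} .
\]
Hence the conditional pdf of $Y$ given $X=x$ is
\[
\frac{c^\alpha x^{1-\alpha}(x-y)^{\alpha-1}}{\Gamma(\alpha)\Gamma(1-\alpha)\,y\,(y-c)^{\alpha}},\qquad c<y<x .
\]
The joint pdf of $(Y,X-Y)$ is therefore proportional to $y^{-1}(y-c)^{-\alpha}e^{-y/\theta}\cdot w^{\alpha-1}e^{-w/\theta}$ on $(c,\infty)\times(0,\infty)$.

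(ii) Put $\tau=c/x$. The case $\alpha=1$ follows from $J(\tau)=-\ln(1-\tau)$. For $\alpha>1$, take expectations in
\[
\ln(1-\max\{\tau,B\})=\ln(1-B)-\int_0^\tau\frac{I(B<u)}{1-u}\,du ,
\]
and use $\E\ln(1-B)=\psi(1)-\psi(\alpha)$ and $\PP(B<u)=u^{\alpha-1}$. For $\alpha<1$,
\[
\ln\Big(1-\frac{Y(x,c)}{x}\Big)=\ln\frac{B(1-\tau)}{B+(1-B)\tau}=-\int_0^\tau\frac{du}{(1-u)\{B+(1-B)u\}} .
\]
The assertion follows because
\[
\E\frac1{B+(1-B)u}=\sum_{j\ge0}(1-u)^j\,\E(1-B)^j=\sum_{j\geq0}\frac{\Gamma(1-\alpha+j)}{\Gamma(1-\alpha)\,j!}(1-u)^j=u^{\alpha-1}. \qedhere
\]
\end{proof}

Part (i) is a thinning, in the sense of \citet{DNMGWB}, of the truncated gamma family. For $\alpha<1$, the factor $y^{-1}(y-c)^{-\alpha}$ is the classical Dynkin--Lamperti density, up to a constant, of a stable subordinator at its first passage above $c$ \citep[Chapter III]{B}. Section 4 explains this connection.

Now define
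\begin{equation}\label{WS}
W_S=Z_k-Y(Z_k,Z_{k-1}).
\end{equation}
Given $S=j$ and $(X_l)_{l\ne j}$, the variable $X_j$ is a $Gamma(\alpha,\theta_j)$ variable conditioned to exceed $Z_{k-1}$. So Lemma \ref{split}(i) gives the next theorem.

\begin{theorem}\label{fresh}
For every $\ut\in\Theta$, the ratio $W_S/\theta_S$ has the $Gamma(a,1)$ distribution and is independent of $\big(S,(X_l)_{l\neq S}\big)$. In particular, $\ln W_S$ is a pivotal estimator of $H_S(\ut)$.
\end{theorem}

When $\alpha\le1$, any test, interval or estimator designed for one $Gamma(\alpha,\theta)$ observation may therefore be applied to $W_S$. It retains exactly its nominal properties, even conditionally on the selection.

\subsection{The class of all pivotal estimators}
A pivotal estimator need not be pivotal conditionally on the selected index, since the contributions of different indices to its error distribution may compensate for one another. Ordinary completeness of $\uX$ therefore does not give uniqueness. The next lemma replaces it. Its proof separates the contributions by their supports, in the spirit of the Wiener--Hopf method. We state this lemma and the following one for every rank, as both are needed again in Section 3.

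\begin{lemma}\label{unique}
Fix $t\in\R$ and $1\le r\le k$. Let $g$ be a bounded complex Borel function on $(0,\infty)^k$ such that
\begin{equation}\label{twist}
\E_{\ut}\big[g(\uX)\,\theta_{S_r}^{-\ii t}\big]=0\qquad\text{for all }\ut\in\Theta .
\end{equation}
Then $g=0$ almost everywhere.
\end{lemma}
\begin{proof}
Choose $p\in(1,2]$ with $p(1-\alpha)<1$. Let $f(\ux)=g(\ux)\prod_l x_l^{\alpha-1}e^{-x_l}$ on $(0,\infty)^k$, and let $f=0$ elsewhere. Then $f\in L^1(\R^k)\cap L^p(\R^k)$. Fourier transforms are taken with the kernel $\exp(-\ii\sum_l\xi_lx_l)$, and complex powers are principal values.

We use Mikhlin's theorem in one dimension \citep[Theorem 6.2.7]{G}: a smooth function $\omega$ for which $|\omega(\xi)|+|\xi\omega'(\xi)|$ is bounded is a Fourier multiplier on $L^p(\R)$, $1<p<\infty$. It applies to $\omega(\xi)=(1+\ii\xi)^{\pm\ii t}$. By Fubini's theorem, the multipliers $(1+\ii\xi_j)^{\ii t}$ and $(1+\ii\xi_j)^{-\ii t}$ define bounded operators $D_j$ and $D_j^{-1}$ on $L^p(\R^k)$. These are inverse to each other, and the operators for different $j$ commute. Let $e_j$ be the $j$-th unit vector. We claim the following support property.
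\begin{itemize}
\item[(P)] Suppose that $C$ is a Borel set with $C+ue_j\subseteq C$ for all $u>0$. If $h\in L^p(\R^k)$ vanishes almost everywhere outside $C$, then so do $D_jh$ and $D_j^{-1}h$.
\end{itemize}
To prove (P), let $K^z$, for $\operatorname{Re}z>0$, be convolution in the $j$-th variable with the integrable function $u^{z-1}e^{-u}I(u>0)/\Gamma(z)$. Its multiplier is $(1+\ii\xi_j)^{-z}$, and $K^zh$ vanishes almost everywhere outside $C$. Hence so does $K^\varepsilon D_j^{\pm1}h=K^{\varepsilon\mp\ii t}h$, for every $\varepsilon>0$. As $\varepsilon\downarrow0$, the $Gamma(\varepsilon,1)$ distribution converges weakly to the point mass at zero. Thus $K^\varepsilon D_j^{\pm1}h\to D_j^{\pm1}h$ in $L^p$, and (P) follows.

For $A\subseteq\{1,\ldots,k\}$ with $|A|=m=k-r+1$, and for $j\in A$, put
\begin{align*}
C_A&=\{\ux\in\R^k: x_l>x_{l'}\text{ for all } l\in A,\ l'\notin A\},\\
C_{A,j}&=\{\ux\in C_A: x_l>x_j\text{ for all } l\in A\setminus\{j\}\},
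\end{align*}
and let $f_{A,j}=f\,I(C_{A,j})$. The sets $C_{A,j}$ partition $\R^k$ up to a null set, and $S_r=j$ on $C_{A,j}$. With $\lambda_l=1/\theta_l$, condition \eqref{twist} reads
\[
\sum_A\sum_{j\in A}\lambda_j^{\ii t}\int f_{A,j}(\ux)\,e^{-\sum_l(\lambda_l-1)x_l}\,d\ux=0,\qquad \lambda_1,\ldots,\lambda_k>0 .
\]
The left side is holomorphic on $\{\operatorname{Re}\lambda_l>0,\ 1\le l\le k\}$, so it vanishes on that set. Taking $\lambda_l=1+\ii\xi_l$, and using the injectivity of the Fourier transform on $L^p$, we get
\[
\sum_A\sum_{j\in A}D_jf_{A,j}=0 .
\]
By (P), the inner sum vanishes outside $C_A$. The sets $C_A$ are disjoint, so each inner sum is zero. Applying $\prod_{l\in A}D_l^{-1}$ to it gives
\[
\sum_{j\in A}\Big(\prod_{l\in A\setminus\{j\}}D_l^{-1}\Big)f_{A,j}=0 .
\]
The set $C_{A,j}$ is preserved when any coordinate $l\in A\setminus\{j\}$ is increased. By (P) again, the $j$-th term vanishes outside $C_{A,j}$. These sets are disjoint, so every term is zero. Since the operators are invertible, every $f_{A,j}$ is zero.
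\end{proof}

The next lemma shows that a pivotal estimator generates all the others, provided that its randomization becomes negligible somewhere in the sample space.

\begin{lemma}\label{conv}
Let $\delta^*$ be a pivotal estimator of $H_r(\ut)$ whose error has a characteristic function $q^*$ without zeros. Suppose that there are a function $d$ and non-empty open sets $O_\varepsilon\subset(0,\infty)^k$, $0<\varepsilon<1$, such that
\begin{equation}\label{deg}
\lim_{\varepsilon\downarrow0}\ \sup_{\ux\in O_\varepsilon}\PP\big(|\delta^*-d(\ux)|>\eta\,\big|\,\uX=\ux\big)=0\qquad\text{for every }\eta>0 .
\end{equation}
Then an estimator of $H_r(\ut)$ is pivotal if, and only if, it is equivalent to $\delta^*+V$, where $V$ is independent of $(\uX,\delta^*)$ and has a distribution free of $\ut$.
\end{lemma}
\begin{proof}
Every such $\delta^*+V$ is pivotal. Conversely, let $\delta$ be pivotal, let $q$ be the characteristic function of its error, and put $\rho=q/q^*$. Let $\phi_t(\ux)$ and $\phi^*_t(\ux)$ be the conditional characteristic functions of $\delta$ and $\delta^*$ given $\uX=\ux$. For each $t$,
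\[
\E_{\ut}\big[\{\phi_t(\uX)-\rho(t)\phi_t^*(\uX)\}\theta_{S_r}^{-\ii t}\big]=q(t)-\rho(t)q^*(t)=0,\qquad\ut\in\Theta .
\]
Apply Lemma \ref{unique} for each rational $t$, and use continuity in $t$. We obtain one null set $\mathcal N$ such that
\begin{equation}\label{fac}
\phi_t(\ux)=\rho(t)\phi^*_t(\ux),\qquad t\in\R,\ \ux\notin\mathcal N .
\end{equation}
Choose $\ux_j\in O_{1/j}\setminus\mathcal N$ for $j\ge2$. By \eqref{deg}, $e^{-\ii td(\ux_j)}\phi_t^*(\ux_j)\to1$. By \eqref{fac}, the characteristic functions $e^{-\ii td(\ux_j)}\phi_t(\ux_j)$ therefore converge to $\rho(t)$. As $\rho$ is continuous, L\'evy's continuity theorem shows that it is the characteristic function of some $V$. Now \eqref{fac} says that $\delta$ is equivalent to $\delta^*+V$.
\end{proof}

\begin{theorem}\label{worse}
An estimator of $H_S(\ut)$ is pivotal if, and only if, it is equivalent to $\ln W_S+V$, where $V$ is independent of $(\uX,W_S)$ and has a distribution free of $\ut$.
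\end{theorem}
\begin{proof}
By Theorem \ref{fresh}, it suffices to verify \eqref{deg} for $\delta^*=\ln W_S$. Let $T=Z_{k-1}/Z_k$. If $\alpha\ge1$, then $W_S=Z_k-Z_{k-1}$ with conditional probability $T^{\alpha-1}$. In this case take $O_\varepsilon=\{T>1-\varepsilon\}$ and $d=\ln(Z_k-Z_{k-1})$. If $\alpha<1$, then $0\le 1-W_S/Z_k\le T/B$. In this case take $O_\varepsilon=\{T<\varepsilon\}$ and $d=\ln Z_k$.
\end{proof}

\begin{corollary}\label{corS}
\begin{itemize}
\item[(a)] The smallest mean squared error of a pivotal estimator of $H_S(\ut)$ is $\psi'(\alpha)$ if $\alpha\le1$, and $\pi^2/6$ if $\alpha\ge1$. It is attained by $\ln W_S-\psi(a)$.
\item[(b)] A pivotal estimator of $H_S(\ut)$ that is a function of $\uX$ alone exists only for $\alpha=1$. It is then $\ln(Z_k-Z_{k-1})$ plus a constant.
\item[(c)] There exist statistics $X_1',\ldots,X_N'$ such that $X_1'/\theta_S,\ldots,X_N'/\theta_S$ are independent $Gamma(\beta,1)$ variables for all $\ut$ if, and only if, $N\le\min\{n,1/\beta\}$.
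\end{itemize}
\end{corollary}
\begin{proof}
Part (a) is immediate. For (b), $\ln W_S+V$ is degenerate given $\uX$ only if both terms are, and $W_S$ is degenerate given $\uX$ only for $\alpha=1$.

For (c), put $b=N\beta$, so that the stated condition is $b\le a$. If the statistics exist, then $\ln\sum_lX_l'$ is pivotal. A $Gamma(b,1)$ variable is thus distributed as $Ge^V$, where $G\sim Gamma(a,1)$ is independent of $V$. Since $\E G^{-a}=\infty$, the $Gamma(b,1)$ distribution has an infinite moment of order $-a$. This forces $b\le a$. Conversely, if $b<a$, multiply $W_S$ by the first $N$ coordinates of an independent Dirichlet$(\beta,\ldots,\beta,a-b)$ vector. If $b=a$, use a Dirichlet$(\beta,\ldots,\beta)$ vector.
\end{proof}

For example, exponential samples ($\beta=1$) of any size yield one fresh observation from the worse selected population, and never two.

\begin{rem}\label{local}
The proof of Lemma \ref{unique} needs \eqref{twist} only on a non-empty open subset of $\Theta$. Hence the conclusions of Theorem \ref{worse}, and of Theorem \ref{general} below, already apply to an estimator whose error distribution is constant on such a subset.
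\end{rem}

\section{Pivotal Estimation of Entropy of the Better and the Intermediate Selected Populations}
For $r<k$, the selected observation is truncated from above, and Lemma \ref{split} no longer suffices. Our construction uses the fact that a symmetric function of the $m$ standardized variables at ranks $r,\ldots,k$ is unaffected by which of them is selected. The product of the standardized variables is such a function, but it involves the scale parameters of the unselected populations. The next lemma imitates each of these unobservable factors, at the price of one exponential divisor.

\begin{lemma}\label{ratio}
Let $G\sim Gamma(b,1)$, $E\sim Gamma(1,1)$ and $U\sim Beta(b,1)$ be independent. Let $v\in\R$ and $R=\max\{v/G,U\}$. Then, conditionally on $G>v$, the variables $R/(1-R)$ and $G/E$ have the same distribution.
\end{lemma}
\begin{proof}
For $0<u<1$ we have $\PP(R\le u,\ G>v)=u^b\,\PP(G>v/u)$, whatever the sign of $v$. Also,
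\[
\PP\Big(\frac{G}{G+E}\le u,\ G>v\Big)=\E\big[e^{-G(1-u)/u}I(G>v)\big]
=\int_{\max\{v,0\}}^\infty\frac{x^{b-1}e^{-x/u}}{\Gamma(b)}\,dx=u^b\,\PP(G>v/u).
\]
So $R$ and $G/(G+E)$ have the same conditional distribution.
\end{proof}

Fix $1\le r\le k$, recall $m$ and $a_r$ from \eqref{ar}, and let $A=\{S_r,\ldots,S_k\}$. For $l\in A$, define
\[
Y_l=\begin{cases}0,&r=1,\\ Y(X_l,Z_{r-1}),& r\geq2,\end{cases}\qquad W_l=X_l-Y_l ,
\]
using an independent copy $B_l$ of $B$ for each population. For $l\in A\setminus\{S_r\}$, define
\[
R_l=\max\Big\{\frac{Z_r-Y_l}{W_l},\,U_l\Big\},
\]
where $U_1,\ldots,U_k$ are $Beta(a_r,1)$ variables, independent of each other and of everything else. Since $X_l>Z_r$, we have $0<R_l<1$. Our estimator is
\begin{equation}\label{star}
\delta_r^*=\ln W_{S_r}+\sum_{l\in A\setminus\{S_r\}}\ln\frac{R_l}{1-R_l}.
\end{equation}
For $r=k$ it is $\ln W_S$. For the better of two populations it is
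\[
\delta_1^*=\ln Z_1+\ln\max\Big\{\frac{Z_1}{Z_2-Z_1},\ \frac{U}{1-U}\Big\},\qquad U\sim Beta(\alpha,1).
\]

\begin{theorem}\label{exist}
For every $\ut\in\Theta$ and $t\in\R$,
\begin{equation}\label{cf}
\E_{\ut}\,e^{\ii t(\delta_r^*-H_r(\ut))}=\Big(\frac{\Gamma(a_r+\ii t)}{\Gamma(a_r)}\Big)^{m}\,\Gamma(1-\ii t)^{m-1}.
\end{equation}
Thus $\delta_r^*$ is pivotal, and its error is distributed as \eqref{main} with $V=0$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be the $\sigma$-field generated by the unordered set $A$, by $(X_l)_{l\notin A}$ and by $(Y_l)_{l\in A}$. It is trivial when $r=1$. When $r\ge2$, given $A$ and $(X_l)_{l\notin A}$, the variables $X_l$, $l\in A$, are independent gamma variables conditioned to exceed $Z_{r-1}=\max_{l\notin A}X_l$. Lemma \ref{split}(i) applies to each of them. In both cases we conclude that
\begin{equation}\label{iid}
\text{given }\mathcal F,\text{ the variables } G_l=W_l/\theta_l,\ l\in A,\text{ are independent } Gamma(a_r,1).
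\end{equation}

Condition on $\mathcal F$, fix $j\in A$, and condition also on $G_j$. This fixes $X_j=Y_j+\theta_jG_j$ and the numbers $v_l=(X_j-Y_l)/\theta_l$, $l\in A\setminus\{j\}$. We have
\[
\{S_r=j\}=\bigcap_{l\in A\setminus\{j\}}\{G_l>v_l\}.
\]
On this event $R_l=\max\{v_l/G_l,U_l\}$, and
\[
e^{\ii t(\delta_r^*-H_r(\ut))}=G_j^{\ii t}\prod_{l\in A\setminus\{j\}}\Big(\frac{R_l}{1-R_l}\Big)^{\ii t}.
\]
The pairs $(G_l,U_l)$ are conditionally independent. By Lemma \ref{ratio}, each factor $\{R_l/(1-R_l)\}^{\ii t}I(G_l>v_l)$ has the same conditional mean as $\Gamma(1-\ii t)\,G_l^{\ii t}I(G_l>v_l)$. Integrating over $G_j$ gives
\[
\E_{\ut}\big[e^{\ii t(\delta_r^*-H_r(\ut))}I(S_r=j)\,\big|\,\mathcal F\big]
=\Gamma(1-\ii t)^{m-1}\,\E_{\ut}\Big[I(S_r=j)\prod_{l\in A}G_l^{\ii t}\,\Big|\,\mathcal F\Big].
\]
The product on the right does not depend on $j$. Summing over $j\in A$ removes the indicator, and \eqref{iid} then gives \eqref{cf}.
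\end{proof}

The many noise terms in \eqref{cf} might appear to be a defect of the construction. Our main theorem shows that none of them can be avoided.

\begin{theorem}\label{general}
Let $k\geq2$, $1\le r\le k$ and $\alpha>0$. An estimator of $H_r(\ut)$ is pivotal if, and only if, it is equivalent to $\delta_r^*+V$, where $V$ is independent of $(\uX,\delta_r^*)$ and has a distribution free of $\ut$. Consequently, the attainable error distributions are exactly those in \eqref{main}, and each is attained by only one estimator, up to equivalence.
\end{theorem}
\begin{proof}
The function \eqref{cf} has no zeros, so the error distribution of $\delta_r^*+V$ determines the distribution of $V$. By Lemma \ref{conv}, it only remains to verify \eqref{deg}.

Put $y_0=Z_{r-1}$ if $r\geq2$ and $\alpha\geq1$, and put $y_0=0$ otherwise. Let $O_\varepsilon$ consist of the sample points without ties at which $Z_k-Z_r<\varepsilon(Z_r-y_0)$ and, when $r\ge2$, also
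\[
Z_{r-1}>(1-\varepsilon)Z_k\quad\text{if }\alpha\geq1,\qquad\qquad Z_{r-1}<\varepsilon Z_r\quad\text{if }\alpha<1 .
\]
This set is open and non-empty. All limits below are in conditional probability given $\uX=\ux$, uniformly over $\ux\in O_\varepsilon$, as $\varepsilon\downarrow0$.

First, for every $l\in A$,
\begin{equation}\label{lim}
\frac{Z_r-Y_l}{Z_r-y_0}\longrightarrow1 .
\end{equation}
Indeed, if $r=1$ the ratio equals one. If $r\ge2$ and $\alpha\ge1$, it equals one with probability $(Z_{r-1}/X_l)^{\alpha-1}\ge(1-\varepsilon)^{\alpha-1}$. If $r\geq2$ and $\alpha<1$, then $0\le Y_l\le Z_{r-1}/B_l<\varepsilon Z_r/B_l$.

Next, $W_l=(Z_r-Y_l)+(X_l-Z_r)$ and $0\le X_l-Z_r<\varepsilon(Z_r-y_0)$. So \eqref{lim} gives $(Z_r-Y_l)/W_l\to1$. With probability tending to one, we therefore have $R_l=(Z_r-Y_l)/W_l$ for all $l\in A\setminus\{S_r\}$. On that event,
\[
\delta_r^*=\sum_{l\in A}\ln(Z_r-Y_l)-\sum_{s=r+1}^k\ln(Z_s-Z_r).
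\]
By \eqref{lim}, condition \eqref{deg} holds with $d=m\ln(Z_r-y_0)-\sum_{s>r}\ln(Z_s-Z_r)$.
\end{proof}

\begin{corollary}\label{corR}
\begin{itemize}
\item[(a)] For any non-negative loss function of the error, the risk of a pivotal estimator is at least the infimum of the risks of the estimators $\delta_r^*-c$, $c\in\R$.
\item[(b)] The smallest mean squared error of a pivotal estimator of $H_r(\ut)$ is
\begin{equation}\label{mse}
(k-r+1)\,\psi'(a_r)+(k-r)\,\frac{\pi^2}{6}.
\end{equation}
It is attained by $\delta_r^*-m\psi(a_r)+(m-1)\psi(1)$. For the better population it equals $k\psi'(\alpha)+(k-1)\pi^2/6$. For $r\ge2$ and $\alpha\ge1$ it equals $\{2(k-r)+1\}\pi^2/6$.
\item[(c)] If $r<k$, there is no positive statistic $W$ for which $W/\theta_{S_r}$ has a fixed distribution with finite mean. In particular, not even one fresh gamma observation can be produced from the selected population.
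\end{itemize}
\end{corollary}
\begin{proof}
Part (a) follows by conditioning on $V$, and (b) by computing the mean and variance of \eqref{main}. For (c), $\ln W$ would be pivotal. But when $m\geq2$, the exponential of \eqref{main} has the independent factor $1/E_1$, whose mean is infinite.
\end{proof}

Averaging over the auxiliary variables now produces unbiased estimators.

\begin{theorem}\label{unb}
Put $Z_0=0$. For every $1\le r\le k$, the estimator
\[
\widehat H_r=\ln Z_r-\psi(\alpha)-\sum_{s=r}^{k}J\Big(\frac{Z_{r-1}}{Z_s}\Big)+\sum_{s=r+1}^kJ\Big(\frac{Z_r}{Z_s}\Big)
\]
is unbiased for $H_r(\ut)$. It has uniformly smallest mean squared error among unbiased estimators, and this mean squared error never exceeds \eqref{mse}. In particular,
\[
\widehat H_S=\ln Z_k-\psi(\alpha)-J\Big(\frac{Z_{k-1}}{Z_k}\Big)\qquad\text{and}\qquad
\widehat H_M=\ln Z_1-\psi(\alpha)+\sum_{s=2}^kJ\Big(\frac{Z_1}{Z_s}\Big)
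\]
are unbiased for $H_S(\ut)$ and $H_M(\ut)$.
\end{theorem}
\begin{proof}
By \eqref{iid}, $\sum_{l\in A}\{\ln W_l-\psi(a_r)\}$ is unbiased for $\sum_{s\ge r}H_s(\ut)$. Its conditional mean given $\uX$ is
\[
\Delta_r=\sum_{s=r}^k\big\{\ln Z_s-\psi(\alpha)-J(Z_{r-1}/Z_s)\big\}.
\]
This is trivial for $r=1$, and follows from Lemma \ref{split}(ii) for $r\geq2$. With $\Delta_{k+1}=0$, the difference $\widehat H_r=\Delta_r-\Delta_{r+1}$ is therefore unbiased for $H_r(\ut)$.

By completeness, every unbiased estimator has conditional mean $\widehat H_r$ given $\uX$. Since $H_r(\ut)$ is a function of $\uX$ and $\ut$, Jensen's inequality shows that no unbiased estimator has a smaller mean squared error than $\widehat H_r$. The estimator in Corollary \ref{corR}(b) is unbiased, which gives the bound.
\end{proof}

For $k=2$, Theorem \ref{unb} disproves the conjecture, stated in Remark 2.1(ii) and Section 6 of \citet{MM}, that $H_S(\ut)$ and $H_M(\ut)$ have no unbiased estimators.

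\section{Exponential Families in Which Selection Can Be Undone}
We now explain the threshold at $\alpha=1$. Let $\mu$ be a probability measure on $\R$ without atoms. Suppose that $L(\lambda)=\int e^{-\lambda x}\mu(dx)$ is finite on an open interval $\Lambda$ containing zero, and put
\[
P_\lambda(dx)=e^{-\lambda x}\mu(dx)/L(\lambda),\qquad\lambda\in\Lambda .
\]
In this section $X_j\sim P_{\lambda_j}$, $1\le j\le k$, are independent, $k\geq2$, and $S$ is the index of the largest. We say that \emph{selection can be undone} if there is a randomized statistic $W$ such that
\begin{equation}\label{undo}
\PP(S=j,\ W\in F)=\PP(S=j)\,P_{\lambda_j}(F)
\end{equation}
for all $j$, all Borel sets $F$, and all $(\lambda_1,\ldots,\lambda_k)\in\Lambda^k$.

A \emph{Bernstein function} is a finite function on $(0,\infty)$ of the form $b_0+b_1\lambda+\int_{(0,\infty)}(1-e^{-\lambda y})\Pi(dy)$, where $b_0,b_1\ge0$ and $\Pi$ is a positive measure. We need two facts from \citet[Chapters 3 and 5]{SSV}. A finite pointwise limit of Bernstein functions is a Bernstein function. Also, for every Bernstein function $\varphi$ with $\varphi(0+)=0$, there is a subordinator $(\sigma_u)_{u\ge0}$ with $\E e^{-\lambda\sigma_u}=e^{-u\varphi(\lambda)}$. The proof below also uses the known link between comparison of exponential families and convolution factors \citep[see][]{EM,DNMGWB}; we include the short argument that we need.

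\begin{theorem}\label{nef}
Selection can be undone if, and only if, the support of $\mu$ has a finite left endpoint $x_0$ and $e^{-\lambda x_0}/L(\lambda)$, $\lambda>0$, is a Bernstein function. In particular, the answer does not depend on $k$.
\end{theorem}
\begin{proof}
Suppose that \eqref{undo} holds, and let $Q(\ux,\cdot)$ be the conditional distribution of $W$ given $\uX=\ux$. Write $\ux'=(x_2,\ldots,x_k)$ and $c=\max_{l\ge2}x_l$. Take $j=1$ in \eqref{undo}. Completeness of $(X_2,\ldots,X_k)$ gives, for $\mu^{k-1}$-almost all $\ux'$,
\begin{equation}\label{ker}
\int_{(c,\infty)}Q((x,\ux'),F)\,P_\lambda(dx)=P_\lambda((c,\infty))\,P_\lambda(F).
\end{equation}
One null set serves for all rational $\lambda\in\Lambda$ and all half-lines $F$ with rational endpoints, and hence for all $\lambda$ and $F$. Since $\mu$ has no atoms, every open interval of positive $\mu$-measure contains a value $c$ that arises from such an $\ux'$ and satisfies $0<\mu((c,\infty))<1$.

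Fix such a $c$ and $\ux'$. Draw $X$ from $\mu$ conditioned on $(c,\infty)$, and then draw $W$ from $Q((X,\ux'),\cdot)$. By \eqref{ker} with $\lambda=0$, we have $W\sim\mu$. For general $\lambda\in\Lambda$, \eqref{ker} becomes
\[
\frac{\E[e^{-\lambda X}I(W\in F)]}{\E e^{-\lambda X}}=\frac{\E[e^{-\lambda W}I(W\in F)]}{L(\lambda)} .
\]
Thus $\E[e^{-\lambda(X-W)}\mid W]=\E e^{-\lambda X}/L(\lambda)$ is non-random. By uniqueness of Laplace transforms, $X-W$ is independent of $W$. Consequently
\begin{equation}\label{bal}
\mu|_{(c,\infty)}=\nu_c*\mu
\end{equation}
for a positive measure $\nu_c$ of total mass $\mu((c,\infty))$.

The sum of the independent variables $X-W$ and $W$ exceeds $c$. Hence $x_0>-\infty$ and $X-W\ge c-x_0$ almost surely. After a translation we may assume that $x_0=0$, so that $\nu_c$ is carried by $[c,\infty)$. Taking Laplace transforms in \eqref{bal}, we obtain for all $\lambda>0$
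\[
\frac1{L(\lambda)}\cdot\frac{\int_{[0,c]}e^{-\lambda x}\mu(dx)}{\mu([0,c])}
=1+\int(1-e^{-\lambda y})\,\frac{\nu_c(dy)}{\mu([0,c])}.
\]
The right side is a Bernstein function. As $c\downarrow0$ through the values described above, the left side tends to $1/L(\lambda)$. This proves necessity.

Conversely, assume that $x_0=0$ and $1/L=1+\varphi$, where $\varphi$ is the Laplace exponent of a subordinator $\sigma$. Comparing Laplace transforms shows that
\[
\mu(F)=\E\int_0^\infty e^{-u}I(\sigma_u\in F)\,du .
\]
For $c>0$, let $\tau_c=\inf\{u:\sigma_u>c\}$. The strong Markov property at $\tau_c$ gives \eqref{bal} with $\nu_c(F)=\E[e^{-\tau_c}I(\sigma_{\tau_c}\in F)]$.

Take independent variables $W\sim P_\lambda$ and $Y$, where the distribution of $Y$ is proportional to $e^{-\lambda y}\nu_c(dy)$. By \eqref{bal}, $Y+W$ has the distribution $P_\lambda$ conditioned on $(c,\infty)$. The density of $(Y,W)$ with respect to $\nu_c\times\mu$ depends only on $Y+W$. So the conditional distribution $Q_c(x,\cdot)$ of $W$ given $Y+W=x$ is free of $\lambda$. It can be chosen jointly measurable in $(c,x)$, because $c\mapsto\nu_c$ is a kernel. A statistic drawn from $Q_{Z_{k-1}}(Z_k,\cdot)$ then has distribution $P_{\lambda_j}$ given $S=j$ and $(X_l)_{l\neq j}$. This gives \eqref{undo}.
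\end{proof}

\begin{rem}
The condition says that, after translation, $\mu$ is the renewal measure of a killed subordinator. Equivalently, it is a geometrically infinitely divisible distribution on $[0,\infty)$ in the sense of \citet{KMM}. For the gamma family, $1/L(\lambda)=(1+\lambda)^\alpha$, which is a Bernstein function exactly when $\alpha\le1$. The normal family fails because its support is unbounded below. The inverse Gaussian family fails because $1/L$ grows faster than linearly.
\end{rem}

\section{Numerical Illustration}
Table 5.1 gives values of \eqref{mse}. They are computed from the formula, and no simulation is involved. The second column is the mean squared error $\psi'(\alpha)$ of $\ln X_j-\psi(\alpha)$ for a population named in advance. For $k=3$, the better population is the hardest case when $\alpha$ is small, and the middle one is the hardest when $\alpha$ is large.

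\begin{center}
\textbf{Table 5.1: Smallest mean squared error of a pivotal estimator}\\[2mm]
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$\alpha$ & No selection & Worse, any $k$ & Better, $k=2$ & Middle, $k=3$ & Better, $k=3$\\ \hline
0.5 & 4.935 & 4.935 & 11.515 & 11.515 & 18.094\\ \hline
1 & 1.645 & 1.645 & 4.935 & 4.935 & 8.225\\ \hline
2 & 0.645 & 1.645 & 2.935 & 4.935 & 5.225\\ \hline
5 & 0.221 & 1.645 & 2.088 & 4.935 & 3.954\\ \hline
24 & 0.043 & 1.645 & 1.730 & 4.935 & 3.418\\ \hline
\end{tabular}
\end{center}

The last row corresponds to the failure times of two aircraft from \citet{P}, as analysed by \citet{MM} under an exponential model. There $\alpha=24$, $Z_1=1539$ and $Z_2=1869$, so that $J(Z_1/Z_2)\approx0.0019$. The naive estimates $\ln Z_r-\psi(24)$ are $4.376$ for the worse aircraft and $4.182$ for the better one. The unbiased estimates are $\widehat H_S\approx4.374$ and $\widehat H_M\approx4.184$. For these data, exact unbiasedness requires only a small correction. An exactly known error distribution is far more expensive. It requires a root mean squared error of at least $1.28$ for $H_S(\ut)$, compared with about $0.21$ for an aircraft named in advance.

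\section{Final Remarks}
We have determined all pivotal estimators of the selected gamma entropy, for every rank, every shape and every number of populations. For the worse population and $\alpha\le1$, the result gives a way to remove the effect of selection at no cost. For large samples it is a sharp impossibility statement. Since \eqref{mse} is at least $\pi^2/6$, and the error always contains a non-vanishing convolution factor, no sequence of pivotal estimators is consistent. We do not recommend them as point estimators in that range.

The impossibility statement concerns an error distribution that is exactly known and fixed in advance. It does not exclude approximate pivots, or pivots conditional on a data-dependent sample size. For instance, let $\alpha$ be an integer, and draw $N-1$ from the binomial distribution with parameters $\alpha-1$ and $1-Z_{k-1}/Z_k$. Expanding $x^{\alpha-1}=\{c+(x-c)\}^{\alpha-1}$ at $c=Z_{k-1}$ shows that, given $S$ and $N$, the ratio $(Z_k-Z_{k-1})/\theta_S$ has the $Gamma(N,1)$ distribution. The distribution of $N$, however, depends on $\ut$.

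Two questions remain open. One is to find the smallest total variation error with which a fresh sample of a prescribed size, larger than that allowed by Corollary \ref{corS}(c), can be imitated. The other is whether contrasts such as $H_S(\ut)-H_M(\ut)$ also obey a convolution theorem.

\begin{thebibliography}{}

\bibitem[Andrews et~al.(2024)]{AKM}
Andrews, I., Kitagawa, T., and McCloskey, A. (2024). Inference on winners. {\em The Quarterly Journal of Economics}, 139(1):305--358.

\bibitem[Bertoin(1996)]{B}
Bertoin, J. (1996). {\em L\'evy Processes}. Cambridge University Press.

\bibitem[Cohen and Sackrowitz(1982)]{CS}
Cohen, A. and Sackrowitz, H. (1982). Estimating the mean of the selected population. {\em Statistical Decision Theory and Related Topics III}, 1:243--270.

\bibitem[Dharamshi et~al.(2023)]{DNMGWB}
Dharamshi, A., Neufeld, A., Motwani, K., Gao, L.~L., Witten, D., and Bien, J. (2023). Generalized data thinning using sufficient statistics. arXiv:2303.12931.

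\bibitem[Ehm and M\"uller(1983)]{EM}
Ehm, W. and M\"uller, D.~W. (1983). Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 65:121--134.

\bibitem[Fithian et~al.(2014)]{FST}
Fithian, W., Sun, D., and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

\bibitem[Grafakos(2014)]{G}
Grafakos, L. (2014). {\em Classical Fourier Analysis}, 3rd edition. Springer.

\bibitem[H\'ajek(1970)]{H}
H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. {\em Z. Wahrscheinlichkeitstheorie verw. Gebiete}, 14:323--330.

\bibitem[Hirano and Porter(2012)]{HP}
Hirano, K. and Porter, J.~R. (2012). Impossibility results for nondifferentiable functionals. {\em Econometrica}, 80(4):1769--1790.

\bibitem[Klebanov et~al.(1985)]{KMM}
Klebanov, L.~B., Maniya, G.~M., and Melamed, I.~A. (1985). A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. {\em Theory of Probability and Its Applications}, 29(4):791--794.

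\bibitem[Masihuddin and Misra(2022)]{MM}
Masihuddin and Misra, N. (2022). Shrinkage estimators dominating some naive estimators of the selected entropy. arXiv:2209.10330.

\bibitem[Neufeld et~al.(2023)]{NDGW}
Neufeld, A., Dharamshi, A., Gao, L.~L., and Witten, D. (2023). Data thinning for convolution-closed distributions. arXiv:2301.07276.

\bibitem[Neufeld et~al.(2026)]{NPW}
Neufeld, A., Perry, R., and Witten, D. (2026). Inference conditional on selection: a review. arXiv:2604.09779.

\bibitem[Proschan(1963)]{P}
Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. {\em Technometrics}, 5(3):375--383.

\bibitem[Putter and Rubinstein(1968)]{PR}
Putter, J. and Rubinstein, D. (1968). On estimating the mean of a selected population. Technical report, Department of Statistics, University of Wisconsin, Madison.

\bibitem[Rasines and Young(2023)]{RY}
Rasines, D.~G. and Young, G.~A. (2023). Splitting strategies for post-selection inference. {\em Biometrika}, 110(3):597--614.

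\bibitem[Sackrowitz and Samuel-Cahn(1984)]{SS}
Sackrowitz, H. and Samuel-Cahn, E. (1984). Estimation of the mean of a selected negative exponential population. {\em Journal of the Royal Statistical Society, Series B}, 46(2):242--249.

\bibitem[Schilling et~al.(2012)]{SSV}
Schilling, R.~L., Song, R., and Vondra\v{c}ek, Z. (2012). {\em Bernstein Functions: Theory and Applications}, 2nd edition. De Gruyter.

\bibitem[Shannon(1948)]{Sh}
Shannon, C.~E. (1948). A mathematical theory of communication. {\em The Bell System Technical Journal}, 27(3):379--423.

\bibitem[Vellaisamy(1992)]{V}
Vellaisamy, P. (1992). Inadmissibility results for the selected scale parameters. {\em The Annals of Statistics}, 20(4):2183--2191.

\bibitem[Vellaisamy and Sharma(1988)]{VS}
Vellaisamy, P. and Sharma, D. (1988). Estimation of the mean of the selected gamma population. {\em Communications in Statistics--Theory and Methods}, 17(8):2797--2817.

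\end{thebibliography}
\end{document}
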